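# How Many Hyperplanes Does Hinge-Minimax Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinge-minimax learning represents a large negative class by its mean and covariance. Its greedy training stage builds an intersection of hyperplanes, fitting each one to the moments of the negatives that the earlier ones failed to reject. We determine how fast this removes the negative class when no positive sample may be lost. Suppose that some hyperplane separates the classes, and that the distances of the negatives from it vary by a factor of at most $\kappa$. Multiplying the minimax bounds of the rounds shows that $O(\kappa\log(1/\epsilon))$ hyperplanes reach false-positive rate $\epsilon$. We prove that $O(\sqrt\kappa\log(1/\epsilon))$ suffice, and that the worst-case rate after $K$ rounds is exactly the inverse square of a Chebyshev polynomial. No learner that sees only conditional means and covariances has a smaller worst-case rate, and conditional means alone guarantee nothing. For non-separable data, we bound the false-positive rate by the hinge loss of any hyperplane that accepts the positives, plus an $O(1/K)$ term with optimal constants.

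**Keywords:** Minimax, Imbalanced Classification, Intersection of Hyperplanes, Cascades, Acceleration

## 1. Introduction

In detection problems the positive sample is small, while the background is too large to enter an optimization problem point by point. The minimax approach (Lanckriet et al. (2003)) replaces a class by its mean and covariance, and charges a classifier its largest error over all distributions with these moments. Osadchy et al. (2016) applied this to the negative class alone. Osadchy et al. (2015) and Raviv et al. (2018) extended it to intersections of $K$ hyperplanes, and the latter reported accuracy that improves with $K$.

The background risk cannot explain this improvement. For a closed convex set it equals $1/(1+d^2)$, where $d$ is the Mahalanobis distance from the mean to the set (Marshall and Olkin (1960)). The half-space that supports the set at its nearest point has the same risk, so one hyperplane is as good as $K$. The training algorithm, however, uses more than this risk: before each new hyperplane it recomputes the moments on the surviving negatives. We ask what these conditional moments achieve. *Does the greedy procedure catch up with a hyperplane trained on all the negative points, and after how many rounds?*

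Similar rejection schemes are common in detection. Elad et al. (2002) refit a second-order discriminant to the surviving clutter. Wu et al. (2005) and Shen et al. (2013) train the nodes of a cascade with moment criteria. The usual analysis multiplies the false-positive bounds of the stages (Viola and Jones (2004); Raviv et al. (2018), Lemma 2). If the distances of the negatives from a separating hyperplane vary by a factor of at most $\kappa$, this gives $\left(\frac{\kappa-1}{\kappa+1}\right)^{2K}$. We know of no better distribution-free guarantee.

We show that the exact worst case is

$$\rho_K(\kappa)=\frac{\cosh^2\theta}{\cosh^2((2K+1)\theta)}\le 4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2K},\qquad \tanh\theta=\frac1{\sqrt\kappa}. \tag{1}$$

For $\kappa=100$ and a target rate of $10^{-6}$, the product bound asks for 346 hyperplanes, while the true worst case is 38. A single round may remove less than a fraction $8/\kappa$ of the survivors, but such rounds cannot continue for long. The greedy procedure thus gains the square root familiar from conjugate gradients, with no momentum and no knowledge of $\kappa$. We also show that $\rho_K(\kappa)$ is the best guarantee available to any learner with the same information.

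Iteration bounds for linear separation are usually stated for data in the unit ball with margin $\gamma$. The perceptron takes $O(\gamma^{-2})$ steps (Novikoff (1962)) and its smoothed version takes $\tilde O(\gamma^{-1})$ (Soheili and Peña (2012)). Karmarkar, O'Carroll and Sidford reduced this to $\tilde O(\gamma^{-2/3})$ matrix-vector products, which is optimal for deterministic methods (see Kornowski and Shamir (2024)). Here $\kappa=O(1/\gamma)$, so eq. 1 gives $\tilde O(\gamma^{-1/2})$ rounds. The models differ, since our rounds use a covariance matrix and our output is an intersection.

Section 2 defines the procedure and proves an inequality for one round. Section 3 derives the upper bounds, and Section 4 shows that they are tight. Section 5 proves the lower bound for all moment-based learners, and Section 6 concludes.

## 2. Greedy Minimax Cascade

An *instance* consists of a nonempty finite positive sample $X^+\subset\mathbb R^n$ and a negative distribution $D$ with finite second moments. The distribution may be empirical. All integrals and expectations are with respect to $D$, and $v_\pm=\max\{\pm v,0\}$.

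**Definition 1** *An affine function $u(z)=w^\top z-\beta$ rejects $z$ if $u(z)>0$. It is* admissible *if it rejects no point of $X^+$. An instance is* $\kappa$-separable *if some admissible $v$ satisfies $1\le v\le\kappa$ almost surely under $D$.*

### 2.1. The Minimax Hyperplane as a Projection

Raviv et al. (2018) trade the hinge loss of the positives against the background risk in each round. We take the end point of this trade-off: each hyperplane has the smallest background risk subject to keeping all the positives. Section 3.3 relaxes this constraint.

Suppose that $u$ has mean $\bar u$ and variance $\sigma^2$. By the one-sided Chebyshev inequality, which is sharp, the supremum of $\Pr(u\le0)$ over distributions with the given moments is $\sigma^2/(\sigma^2+\bar u^2)$ if $\bar u>0$, and is $1$ otherwise. In both cases it equals

$$\min_{\lambda\ge0}\mathbb E(1-\lambda u)^2 .$$

The admissible functions form a cone. Minimizing the background risk over them is therefore a least-squares problem, which involves the negatives only through their first two moments.

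**Algorithm 1** Greedy Minimax Cascade

> **Initialization:** $S_0=\mathbb R^n$.
>
> **Training:** for $t=1,\dots,K$, find an admissible $u_t$ that minimizes $\int_{S_{t-1}}(1-u)^2$, and set $S_t=S_{t-1}\cap\{u_t\le0\}$.
>
> **Output:** the classifier that accepts $S_K$.

The admissible cone is finitely generated, so its image in $L^2(S_{t-1})$ is closed. Hence $u_t$ exists and is unique almost everywhere on $S_{t-1}$. As a projection onto a cone, it is characterized among admissible functions by

$$\int_{S_{t-1}}u_t(1-u_t)=0,\qquad \int_{S_{t-1}}v(1-u_t)\le0\quad\text{for all admissible }v. \tag{2}$$

Let $a_t=D(S_t)$ be the false-positive rate after $t$ rounds. In a $\kappa$-separable instance, comparing $u_t$ with $2v/(\kappa+1)$ gives $a_t\le\left(\frac{\kappa-1}{\kappa+1}\right)^2a_{t-1}$. This is the product bound of the introduction.

### 2.2. Progress in a Single Round

Let $R_t=S_{t-1}\setminus S_t$ be the set rejected in round $t$. For a fixed admissible $v$, write

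$$r_t=a_{t-1}-a_t,\qquad b_t=\int_{S_t}v,\qquad c_t=\int_{R_t}v^2 .$$

The next lemma says that on separable data, a round that removes little mass must remove much of the second moment of $v$. A trade-off between two decreasing quantities also underlies the analysis of the discrete Newton method by Radzik (1992).

**Lemma 1** *For every admissible $v$ and every round $t$,*

$$b_{t-1}+b_t\le\sqrt{r_t\Big(c_t+\int_{S_t}v_-^2\Big)} .$$

**Proof** Write $u=u_t$, and recall that $u\le0$ on $S_t$. The first condition in eq. 2 gives

$$\int_{R_t}(2u-1)^2=r_t-4\int_{R_t}u(1-u)=r_t+4\int_{S_t}u(1-u)\le r_t-\int_{S_t}(2u)^2 . \tag{3}$$

The second condition gives $2b_{t-1}\le2\int_{S_{t-1}}vu$. Subtracting $b_{t-1}-b_t=\int_{R_t}v$, we obtain

$$b_{t-1}+b_t\le\int_{R_t}v(2u-1)+\int_{S_t}v_-\,|2u| .$$

Apply the Cauchy-Schwarz inequality to the two integrals together, and use eq. 3. ■

## 3. False-Positive Bounds for the Cascade

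### 3.1. Bound for Separable Data

For $\kappa>1$ and $\theta$ as in eq. 1, define

$$V_t=\frac{\cosh((2t+1)\theta)}{\cosh\theta}\quad(t\ge0),\qquad s_t=\sqrt\kappa\,\coth(2t\theta)\quad(t\ge1).$$

The number $V_t$ is the Chebyshev polynomial of the third kind of degree $t$, evaluated at $\cosh2\theta=\frac{\kappa+1}{\kappa-1}$. We have $\rho_K(\kappa)=V_K^{-2}$.

**Theorem 2** *On every $\kappa$-separable instance, Algorithm 1 satisfies $a_K\le\rho_K(\kappa)\le4e^{-4K/\sqrt\kappa}$.*

**Proof** The addition formula gives

$$\frac{\cosh(2t\theta\pm\theta)}{\cosh\theta}=\frac{(s_t\pm1)\sinh(2t\theta)}{\sqrt\kappa}.$$

Since $s_t^2-\kappa=\kappa/\sinh^2(2t\theta)>0$, it follows that

$$V_t^2-1=\frac{1+\kappa+2s_t}{s_t^2-\kappa},\qquad V_{t-1}^2-1=\frac{1+\kappa-2s_t}{s_t^2-\kappa}. \tag{4}$$

Let $v$ be admissible with $1\le v\le\kappa$. Then $v_-=0$ and $v^2\le(1+\kappa)v-\kappa$. By Lemma 1 and the AM-GM inequality,

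$$2s_t(b_{t-1}+b_t)\le s_t^2r_t+c_t\le(s_t^2-\kappa)(a_{t-1}-a_t)+(1+\kappa)(b_{t-1}-b_t). \tag{5}$$

Divide by $s_t^2-\kappa$ and use eq. 4. The result is $\Phi_t\le\Phi_{t-1}$, where

$$\Phi_t=a_t+(V_t^2-1)\,b_t .$$

Now $\Phi_0=1$, $V_K\ge1$ and $b_K\ge a_K$, so $V_K^2a_K\le1$.

Finally, $V_K\ge\cosh(2K\theta)\ge e^{2K\theta}/2$. Together with $e^{2\theta}=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ and $\theta\ge1/\sqrt\kappa$, this gives the remaining inequality and the one in eq. 1. ■

In particular, if $D$ is uniform on $m^-$ training points, all of them are rejected once $K>\frac{\sqrt\kappa}4\log(4m^-)$.

### 3.2. Hinge-Loss Bound for Arbitrary Data

The cascade never evaluates a hinge loss on the negatives, but it competes with that loss.

**Theorem 3** *On every instance and for every admissible $v$, Algorithm 1 satisfies*

$$a_K\le\mathbb E(1-v)_+ +\frac{\mathbb E v_+^2}{4K^2}+\frac{\mathbb E v_-^2}{4K}.$$

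**Proof** Let $H=\mathbb E(1-v)_+$ and $y_t=a_t-H$. We may assume $y_K>0$, so that $y_0\ge\dots\ge y_K>0$. Since $a_t-b_t=\int_{S_t}(1-v)\le H$, we have $y_t\le b_t$.

Put $q_t=\int_{R_t}v_+^2+\mathbb Ev_-^2$, which is at least $c_t+\int_{S_t}v_-^2$. Lemma 1 gives

$$4y_{t-1}y_t\le(y_{t-1}+y_t)^2\le(y_{t-1}-y_t)\,q_t .$$

Thus $q_t>0$ and $1/y_t-1/y_{t-1}\ge4/q_t$. Summing, and using that the sets $R_t$ are disjoint,

$$\frac1{y_K}\ge\sum_{t=1}^K\frac4{q_t}\ge\frac{4K^2}{\sum_tq_t}\ge\frac{4K^2}{\mathbb Ev_+^2+K\,\mathbb Ev_-^2}.\qquad■$$

### 3.3. Soft Margins and Latent Components

To allow errors on the $m^+$ positives, fix $\nu\in(0,1]$ and replace $X^+$ by the vertices of its reduced convex hull (Bennett and Bredensteiner (2000)). This hull consists of the convex combinations $\sum_i\alpha_ix_i$ with all $\alpha_i\le1/(\nu m^+)$. Each hyperplane then rejects fewer than $\nu m^+$ positives, since otherwise it would reject their average, which lies in the hull.

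Any affine $v$ whose positive hinge loss $\frac1{m^+}\sum_i(1+v(x_i))_+$ is at most $\nu$ is now admissible, because

$$\sum_i\alpha_iv(x_i)\le\frac1{\nu m^+}\sum_i(1+v(x_i))_+-1\le0 .$$

Theorem 3 therefore applies to every such soft-margin hyperplane, while the cascade loses less than a fraction $K\nu$ of the positives.

For a latent model with a fixed assignment of the positives to components, the bounds apply to each component. Their sum bounds the false-positive rate of the union.

## 4. Tightness of the Bounds

We first describe a run on a finite probability space $\Omega$ with atoms of positive mass, and then embed it in Euclidean space. In this section $\Omega=S_0\supset\dots\supset S_K\ne\emptyset$ is a chain of subsets, $v$ is a function on $\Omega$, and $R_t,a_t,r_t,b_t,c_t$ are defined as before.

### 4.1. Realizing a Prescribed Run

**Lemma 4** *For $t=1,\dots,K$, let $g_t$ be a function on $S_{t-1}$ that is positive on $R_t$, zero on $S_t\setminus S_K$ and nonpositive on $S_K$. Suppose that, with integrals over $S_{t-1}$,*

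$$\int v>0,\qquad\int g_t>0,\qquad\int v\int g_t^2\le\int g_t\int vg_t .$$

*Then there are a map $z:\Omega\to\mathbb R^{K+1}$ and a positive sample such that $v$ is an admissible function of $z$, and Algorithm 1 applied to the law of $z$ has surviving sets $S_1,\dots,S_K$.*

**Proof** Rescale $g_t$ so that $\int g_t=\int g_t^2$, and put $h_t=1-g_t$. Then, over $S_{t-1}$,

$$\int g_th_t=0,\qquad\int vh_t\le0,\qquad\int h_t=\int h_t^2>0 .$$

For $t<K$, the function $h_t$ is not identically zero on $R_t$. Otherwise the first identity would force $g_t=0$ on $S_t$, and then $\int vh_t=b_t>0$. We can therefore extend each $g_j$ successively to $R_{j-1},\dots,R_1$ so that $\int_{S_{t-1}}g_jh_t=0$ for all $t<j$. For $t>j$ this integral is nonpositive, since only $S_K$ contributes to it.

Let $z=(z_0,\dots,z_K)=(v,g_1,\dots,g_K)$ and $X^+=\{0,-\Lambda e_0,\dots,-\Lambda e_K\}$. The admissible cone is generated by the coordinates $z_i$ and the function $-1-\Lambda^{-1}\sum_iz_i$. For large $\Lambda$, every generator has a nonpositive integral against each $h_t$. By eq. 2 and induction on $t$, the algorithm selects $u_t=g_t$ on $S_{t-1}$. ■

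### 4.2. The Worst Separable Instance

**Theorem 5** *For every $\kappa>1$ and $K\ge1$, some $\kappa$-separable instance has $a_K=\rho_K(\kappa)$. Values arbitrarily close to $\rho_K(\kappa)$ occur in $\mathbb R^2$ with a single positive point.*

As a small example, place the positive point at the origin. Place three negatives at $(3,\frac54)$, five at $(1,\frac34)$ and one at $(1,0)$. The first coordinate shows that the instance is $3$-separable. The second coordinate satisfies eq. 2, so the algorithm selects it and $a_1=1/9=\rho_1(3)$.

**Proof** Let $S_K$ be one atom with $v=1$. Since $\sqrt\kappa<s_t\le s_1=(\kappa+1)/2$, we have $1<s_t<\kappa$. Let $R_t$ consist of two atoms, with $v=1$ and $v=\kappa$, in proportions that make the average of $v^2$ equal to $s_t^2$. The average $m_t$ of $v$ on $R_t$ is then smaller than $s_t$. Define the masses in the order $t=K,\dots,1$ by

$$r_t=\frac{2b_t}{s_t-m_t}, \tag{6}$$

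and normalize the total mass to one. We call this the *extremal space*.

In this space $b_{t-1}+b_t=m_tr_t+2b_t=s_tr_t$, $c_t=s_t^2r_t$ and $v\in\{1,\kappa\}$. Both inequalities in eq. 5 are therefore equalities, so $\Phi_K=1$ and $a_K=b_K=V_K^{-2}$. Define

$$g_t=\tfrac12\,(1+v/s_t)\,\mathbb 1_{R_t}.$$

Direct calculation gives

$$\int g_t(1-g_t)=\tfrac14(r_t-c_t/s_t^2)=0,\qquad\int_{S_{t-1}}v(1-g_t)=b_t-\tfrac12(s_t-m_t)r_t=0 . \tag{7}$$

Lemma 4 now proves the first claim.

For the second claim, multiply the right side of eq. 6 by $1+\eta$, with $\eta>0$ small. The first integral in eq. 7 remains zero and the second becomes $-\eta b_t$. In $L^2(S_{t-1})$, let $v^\perp$ be the component of $v$ orthogonal to $g_t$. It equals $v$ on $S_t$. The projection of $1$ onto the span of $v$ and $g_t$ is

$$g_t-\eta b_t\,v^\perp/\|v^\perp\|^2 .$$

This function is strictly negative on $S_t$, and strictly positive on $R_t$ when $\eta$ is small.

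Map $\Omega$ to the plane by $z=(z_1,z_2)=(v,\sum_j\epsilon^jg_j)$, and let $X^+=\{0\}$. The least-squares fit $u$ among linear functions satisfies eq. 2, because also $\int(1-u)=\int(1-u)^2\ge0$. On $S_{t-1}$ we have $\epsilon^{-t}z_2\to g_t$ as $\epsilon\to0$, and $v,g_t$ are linearly independent. Hence the fit converges to the projection above, and has the same signs for small $\epsilon$. The surviving sets are then $S_1,\dots,S_K$, and $a_K\to\rho_K(\kappa)$ as $\eta\to0$. ■

### 4.3. The Constants in the Hinge-Loss Bound

**Theorem 6** *Neither factor $1/4$ in Theorem 3 can be replaced by a smaller constant, however large the other is made.*

**Proof** Fix $c>4$ and put $\alpha_t=1/(1+ct)$. Take an atom $\omega_t\in R_t$ of mass $p_t=\alpha_{t-1}-\alpha_t=c\,\alpha_{t-1}\alpha_t$ for each $t$, and an atom of mass $\alpha_K$ in $S_K$. Set $v=1$ on all of them. Add outliers of mass $L^{-2}$ in one of two ways, and normalize:

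(a) one outlier $o_t\in R_t$ with $v=L$ for each $t$;

(b) one common outlier $o_1=\dots=o_K\in S_K$ with $v=-L$.

Put $\lambda_t=p_t/(2\alpha_{t-1})$. Let $g_t$ equal $1$ at $\omega_t$, $\lambda_tv$ at $o_t$, and zero elsewhere. As $L\to\infty$, the integrals of $v$, $g_t$, $g_t^2$ and $vg_t$ over $S_{t-1}$ tend to $\alpha_{t-1}$, $p_t$, $p_t+\lambda_t^2$ and $p_t+\lambda_t$. Since

$$p_t(p_t+\lambda_t)-\alpha_{t-1}(p_t+\lambda_t^2)=p_t\alpha_t(c/4-1)>0,$$

Lemma 4 applies for large $L$. In the limit, $a_K=1/(1+cK)$ and the hinge loss vanishes. The pair $(\mathbb Ev_+^2,\mathbb Ev_-^2)$ tends to $(K+1,0)$ in case (a) and to $(1,1)$ in case (b). Letting $K\to\infty$ and then $c\to4$ proves the claim for each constant. ■

## 5. Optimality among Moment-Based Learners

A different learner might plan ahead, revisit earlier hyperplanes, or examine the rejected points as well. We show that none of this improves the worst case.

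**Definition 2** *A* moment learner *with $K$ rounds and width $M$ knows $X^+$ and $\kappa$, and may be randomized. In each round it receives $\int_C1$, $\int_Cz$ and $\int_Czz^\top$ for every cell $C$ of the partition generated by its earlier half-spaces $\{u\le0\}$. It then chooses up to $M$ admissible functions. Its output is the intersection of any of the chosen half-spaces.*

Algorithm 1 is a moment learner of width one. So is its continuation by the refinement sweeps of Raviv et al. (2018), if the refitted hyperplanes are admissible and each refit counts as a round.

### 5.1. Lower Bound for Means and Covariances

**Theorem 7** *For all $\kappa>1$, $K,M\ge1$ and $\delta\in(0,1)$, there are a dimension $n$ and a set $X^+$ of $n+1$ points with the following property. For every moment learner with $K$ rounds and width $M$, there is a finitely supported $D$ such that $(X^+,D)$ is $\kappa$-separable and, with probability at least $1-\delta$, the false-positive rate of the output is at least $\rho_K(\kappa)-\delta$.*

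We follow the strategy of revealing one hidden direction per round (Nemirovski and Yudin (1983); Nemirovski (1994)). The additional difficulty is that a covariance matrix reports on all directions at once. We split the separator into orthogonal increments, and hide each among coordinates with the same first two moments.

**Proof** Choose $\kappa'\in(1,\kappa)$ with $\rho_K(\kappa')\ge\rho_K(\kappa)-\delta$, and take the extremal space for $\kappa'$.

*Orthogonal increments.* Let $f_K=v$. For $0\le j<K$, let $f_j$ equal $v$ outside $S_j$ and $s_{j+1}g_{j+1}$ on $S_j$. Then $0\le f_j\le\kappa$, and $f_j=0$ on $S_{j+1}$. By eq. 6,

$$\int_{S_{t-1}}(v-s_tg_t)=b_t-\tfrac12(s_t-m_t)r_t=0,\qquad\int_{S_{t-1}}(v-s_tg_t)g_t=\frac{c_t-s_t^2r_t}{4s_t}=0 .$$

Thus $v-f_j$ vanishes outside $S_j$ and is orthogonal to $1$ and $f_j$. It is also orthogonal to $f_0,\dots,f_{j-1}$, which vanish on $S_j$.

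Put $d_0=f_0$, and $d_j=(v-f_{j-1})-(v-f_j)$ for $j\ge1$. These functions have the following properties:

- $\sum_jd_j=v$ and $|d_j|\le\kappa$;
- for $j\ge1$, $d_j$ vanishes outside $S_{j-1}$ and is orthogonal to $1,d_0,\dots,d_{j-1}$;
- for $j<K$, $d_j$ vanishes on $S_{j+1}$.

*The instances.* Fix $\epsilon>0$ so small that $\eta=2\epsilon(K+1)$ satisfies $\eta<1$ and $(\kappa'-\eta)/(1-\eta)\le\kappa$. Fix an integer $N\ge MK^2\kappa/(\epsilon\delta)$.

Split the atom $S_K$ into finitely many atoms that carry conditionally independent, mean-zero variables $\xi_{j,i}$, for $1\le j\le K$ and $1\le i\le N$. Let $\xi_{j,i}$ take the two values $\epsilon$ and $-\int d_j^2/(\epsilon a_K)$ on $S_K$, and set it to zero elsewhere. Then $\int\xi_{j,i}^2=\int d_j^2$. These variables are orthogonal to one another. They are also orthogonal to every $d_l$, since $d_l$ is constant on $S_K$.

For $\tau\in\{1,\dots,N\}^K$, let $D_\tau$ be the law of the vector in dimension $n=KN+1$ given by

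$$z_0=d_0,\qquad z_{j,i}=\begin{cases}d_j&\text{if }i=\tau_j,\\ \xi_{j,i}&\text{otherwise.}\end{cases}$$

Choose $L>0$ so that all the $d_j$ and $\xi_{j,i}$ are at least $-L$. Let $X^+$ consist of $x_0=(2\epsilon,\dots,2\epsilon)$ and the $n$ points $x_0-n(L+2\epsilon)e_k$. Its convex hull contains the cube $[-L,2\epsilon]^n$. The function $z_0+\sum_jz_{j,\tau_j}-\eta$ is admissible and equals $v-\eta$ on the negatives. Hence every $(X^+,D_\tau)$ is $\kappa$-separable.

*What the moments reveal.* A coordinate $z_{j,i}$ with $j\ge t$ vanishes outside $S_{t-1}$. Whatever $\tau$ is, it has integral zero, has squared norm $\int d_j^2$, and is orthogonal to all other coordinates. The remaining coordinates depend only on $\tau_1,\dots,\tau_{t-1}$. Consequently:

(∗) The values of $z$ outside $S_{t-1}$, and the integrals of $1$, $z$ and $zz^\top$ over $S_{t-1}$, depend only on $\tau_1,\dots,\tau_{t-1}$.

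*What a hyperplane can reject.* Let $u=w^\top z-\beta$ be admissible, and let $w^\pm$ be the positive and negative parts of $w$. Since $u\le0$ on the cube, $\beta\ge2\epsilon\|w^+\|_1+L\|w^-\|_1$. On $S_t$, all coordinates lie in $[-L,\epsilon]$ except the $z_{j,\tau_j}$ with $j\ge t$, which lie in $[-L,\kappa]$. Therefore $u\le0$ on $S_t$ whenever

$$\kappa\sum_{j\ge t}w^+_{j,\tau_j}\le\epsilon\|w^+\|_1 . \tag{8}$$

*The run.* Fix the random seed of the learner and draw $\tau$ uniformly. Consider a simulated run, in which the answers of round $t$ are computed as if all of $S_{t-1}$ had been accepted by every earlier function. By (∗) and induction, the functions chosen in round $t$ of this run depend only on $\tau_1,\dots,\tau_{t-1}$.

Given these indices, the left side of eq. 8 has expectation at most $K\kappa\|w^+\|_1/N$. By Markov's inequality, each chosen function violates eq. 8 for its round with probability at most $K\kappa/(\epsilon N)$. With probability at least $1-\delta$, none of the at most $KM$ functions does so.

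On this event every function of round $t$ accepts $S_t$. By induction, the simulated answers are the true ones, and the output accepts $S_K$, which has mass $\rho_K(\kappa')$. Averaging over the seed yields one $\tau$ for which this happens with probability at least $1-\delta$. ■

### 5.2. Lower Bound for Means Alone

**Theorem 8** *If the learner receives only $\int_C1$ and $\int_Cz$, then Theorem 7 holds with false-positive rate at least $1-\delta$, even for $1$-separable instances.*

**Proof** Let $v\equiv1$, let each $R_t$ be an atom of mass $\delta/K$, and let $S_K$ carry the remaining mass. Put $f_K=1$. For $j<K$, let $f_j$ equal $1$ outside $S_j$, $a_j/r_{j+1}$ on $R_{j+1}$, and $0$ on $S_{j+1}$. The increments $d_j$ vanish on the same sets as before and satisfy $|d_j|\le K/\delta$. For $j\ge1$ they have integral zero.

Repeat the preceding proof with all $\xi_{j,i}=0$, with $\epsilon=1/(4K+4)$, and with $K/\delta$ replacing $\kappa$ in eq. 8 and in the choice of $N$. Statement (∗) remains true for the integrals of $1$ and $z$. The separator $v-\eta$ equals $1/2$ on all the negatives, so the instances are $1$-separable. ■

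By contrast, Algorithm 1 rejects the whole background of a $1$-separable instance in one round.

## 6. Conclusions and Future Work

Conditional means and covariances suffice to match the hinge loss of a hyperplane that has access to every negative point. On $\kappa$-separable data, the best false-positive rate that can be guaranteed from them in $K$ rounds is exactly $\rho_K(\kappa)$, and the greedy minimax cascade attains it.

The comparison with a single hyperplane cannot be extended to intersections without further assumptions. If the positive point is $0\in\mathbb R$ and the negatives are uniform on $\pm1$, two hyperplanes separate the classes, but Algorithm 1 rejects nothing. Theorem 7 is stated for the affine-invariant parameter $\kappa$, and leaves open the optimal rate under a Euclidean margin assumption. We also do not know whether conditional moments of order three or four can improve on $\sqrt\kappa$.
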